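# Learning strictly positive observable operator models from all substrings: convergence, bias and repair of the ES algorithm

Claude

*Autonomous unpublished manuscript*

## Abstract

Observable operator models (OOMs) generalize hidden Markov models (HMMs) and can be estimated by linear algebra. The suffix-tree *efficiency sharpening* (ES) algorithm of Jaeger et al. estimates them from all substrings of a training string of length $N$. It was proposed without a convergence proof or a rate. We analyze it for strictly positive OOMs of known dimension, a class that contains every HMM with positive transition and emission probabilities.

First, ES converges globally. From almost every strictly positive initial model, with probability tending to one as $N$ grows, the iterates approach the same valid model and gain a factor $O(1/\ln N)$ per step. Second, the error of this limit can be much larger than $N^{-1/2}$. It is $O(1/\ln N)$, and a Markov chain on four letters attains this order along a subsequence. For a family of binary two-state HMMs we find the exact error exponent, which undergoes a phase transition. Third, deleting the diagonal terms of the regression repairs the algorithm and keeps its cost linear in $N$. One repaired step gives error of order $N^{-1/2}$. Two steps give the Gaussian limit law of an oracle that knows the exact states of the infinite past and future.

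## 1 Introduction

An observable operator model describes a stationary symbol process by one matrix per symbol. The basic OOM estimator solves linear equations built from substrings of one fixed length. Jaeger, Zhao, Kretzschmar, Oberstein, Popovici and Kolling [15] proposed to use all substrings instead. Their ES algorithm runs the current model backwards over the training string, accumulates the resulting states in the nodes of a suffix tree, and obtains the next model by regression.

They observed good models after a few iterations. They left open whether the iteration converges and whether variance reduction fully explains its success, and they gave no rate. The difficulty is that the regression has of order $N$ columns. Most columns rest on a handful of observations, and the data decide which columns exist.

We answer these questions for strictly positive generators of known dimension:

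- **ES converges globally.** For large $N$ the iteration contracts by a factor $O(1/\ln N)$, and almost every strictly positive initial model leads to the same limit (Proposition 4).
- **ES can lose the parametric rate.** The reverse characterizer cancels the main bias of the regression, but a second bias remains, which depends on the shape of the tree (Proposition 6). For every $\delta>0$ it exceeds $N^{-\delta}$ on an open set of binary HMMs (Proposition 7). In one four-letter example it has order $1/\ln N$ along a subsequence (Proposition 8).
- **One subtraction repairs ES.** The repaired algorithm has no window length or pruning threshold. It reaches the rate $N^{-1/2}$ in one step and its final Gaussian law in two (Proposition 5).

These results are asymptotic, with constants that depend on the generator. They concern the algorithm without the optional pruning and clipping of [15]. We do not claim that the repaired estimator attains the Cramér–Rao bound.

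The article has two parts. Sections 2 to 4 describe the models, the algorithm and earlier work. Sections 5 to 9 give the new results and end with two case studies. The longer proofs are in the appendices.

## 2 Strictly Positive OOMs and Their States

Let $O$ be a finite alphabet with at least two symbols, and let $\mathbf 1$ be the row vector of $m$ ones. Let $\Theta$ be the affine space of tuples $\theta=(\tau_a)_{a\in O}$ of real $m\times m$ matrices whose sum $\mu$ satisfies $\mathbf 1\mu=\mathbf 1$. For a word $u=a_1\cdots a_k$ put $\tau_u=\tau_{a_k}\cdots\tau_{a_1}$.

Validity of an OOM amounts to the existence of an invariant cone [15, Proposition 7]. We use the strict form of this condition.

**Definition 1** *A model $\theta\in\Theta$ is* strictly positive *if there is a closed convex cone $K$ with nonempty interior such that $\mathbf 1w>0$ and $\tau_aw\in\operatorname{int}K$ for all nonzero $w\in K$ and all $a\in O$. The set of these models is $\mathcal S$.*

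By Perron–Frobenius theory [4], $\mu$ then has a simple eigenvalue $1$, with an eigenvector $w_0\in\operatorname{int}K$ normalized by $\mathbf 1w_0=1$. Its other eigenvalues have modulus less than $1$. The formula

$$P_w(u)=\mathbf 1\tau_uw \tag{1}$$

defines a signed measure on sequences, linear in $w$, and $P=P_{w_0}$ is the law of a stationary process. We write $P_w(f)$ for $\int f\,dP_w$. The *forward* and *reverse states* are

$$w_u=\frac{\tau_uw_0}{\mathbf 1\tau_uw_0},\qquad c_v=\frac{(\mathbf 1\tau_v)^\top}{\mathbf 1\tau_vw_0}. \tag{2}$$

Here are two observations about $\mathcal S$.

- It is open in $\Theta$ and connected. The segment from $\theta$ to the model with all operators equal to $w_0\mathbf 1/|O|$ is strictly positive for the same cone. These rank-one models form an affine family inside $\mathcal S$.
- The minimal OOM of an HMM with positive transition and emission probabilities is strictly positive. Intersect the nonnegative orthant with the span of the forward states, and take its image in the quotient by $\{w:P_w=0\}$.

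**Proposition 1** *For every model in $\mathcal S$ there are constants $C<\infty$, $\rho<1$ and $\gamma>0$ with the following properties.*

1. *On a complex neighborhood of the model, all $c_v$ are holomorphic in $\theta$, with $\|c_v\|\le C$ and $\|c_{vv'}-c_v\|\le C\rho^{|v|}$.*
2. *At the model itself, $\|w_{u'u}-w_u\|\le C\rho^{|u|}$ and*
$$\gamma\le \frac{P(uv)}{P(u)P(v)}\le\gamma^{-1}. \tag{3}$$
3. *If $A$ depends on the symbols up to time $0$ and $B$ on those after time $n\ge0$, then*
$$|P(A\cap B)-P(A)P(B)|\le C\rho^nP(A)P(B). \tag{4}$$

The proof uses standard contraction arguments and is in Appendix A.

From now on the data come from a generator $\theta_*\in\mathcal S$ of minimal dimension $m$, extended to a two-sided process $(X_t)$. The symbols $\tau_a,w_0,w_u,P$ refer to $\theta_*$. A superscript $\theta$ marks another model.

By (3), there is $p>0$ such that $P(au)/P(u)$ and $P(ua)/P(u)$ lie in $[p,1-p]$ for all $a,u$. The entropy rate $h$ is therefore positive. We put

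$$L=(\ln N)/h .$$

Proposition 1 provides the limiting states

$$\omega_t=\lim_k w_{X_{t-k}\cdots X_t},\qquad c^\theta_t=\lim_k c^\theta_{X_{t+1}\cdots X_{t+k}} .$$

Given $X_{\le t}$, the future has law $P_{\omega_t}$. The matrix $M=E[\omega_0\omega_0^\top]$ is nonsingular, because the $w_u$ are conditional means of $\omega_0$ and span $\mathbb R^m$.

Let $\mathcal H_\rho$ be the class of complex functions $f$ of a two-sided sequence such that $|f|\le1$, and $f$ varies by at most $\rho^n$ when the symbols at times $-n+1,\dots,n$ are fixed. Write $f_t$ for $f$ evaluated with time $t$ as origin, and put $\Pi f=E[f\mid X_{\le0}]$. If $\rho$ is at least the generator's constant from Proposition 1, then

$$\big|E[f\mid X_{-k+1},\dots,X_0]-\Pi f\big|\le C\rho^k\qquad(f\in\mathcal H_\rho). \tag{5}$$

Indeed, freezing the symbols before time $-k+1$ in $f$ costs $\rho^k$. The two conditional expectations then integrate the same bounded function against measures $P_w$ whose states differ by $O(\rho^k)$.

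## 3 The Suffix-Tree ES Step as a Regression

Let $X_1\cdots X_N$ be the training string and $I=\{0,\dots,N-1\}$ its set of *positions*. The context of position $t$ is $X_1\cdots X_t$, preceded by a sentinel. Let $\mathsf{pos}(u)$ be the set of positions whose context ends in $u$.

The distinct nonempty sets $\mathsf{pos}(u)$ form a family $\mathcal T$. They are the nodes of the compact suffix tree of the reversed string, so $|\mathcal T|<2N$. The leaves are the singletons. The internal nodes correspond to the *branching* words, which have at least two different extensions to the left.

For vector sequences $f,g$ define

$$G(f,g)=\sum_{A\in\mathcal T}\frac1{|A|}\Big(\sum_{s\in A}f_s\Big)\Big(\sum_{t\in A}g_t\Big)^{\!\top}. \tag{6}$$

The diagonal weights of this form and its off-diagonal part are

$$\kappa_t=\sum_{A\ni t}\frac1{|A|},\qquad G^\circ(f,g)=G(f,g)-\sum_t\kappa_tf_tg_t^\top . \tag{7}$$

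Note that $\sum_t\kappa_t=|\mathcal T|$.

**Definition 2** *Given $\theta\in\mathcal S$, put $\hat c_t=c^\theta_{X_{t+1}\cdots X_N}$ and $\hat y^a_t=1\{X_{t+1}=a\}\hat c_{t+1}$. The* ES step *returns the operators*

$$\hat\tau_a=G(\hat y^a,\hat c)\,G(\hat c,\hat c)^{-1}, \tag{8}$$

*with $\sigma=(w_0^\theta)^\top$ in the role of $\mathbf 1$. The* repaired step *uses $G^\circ$ in place of $G$.*

Equation (8) is the reweighted pseudoinverse of [15, Section 13], written through its normal equations. Two conventions differ. The reverse states of [15] carry an additional factor $\operatorname{diag}(w_0^\theta)$, which is a change of basis. Also, we omit position $N$, which has no successor. Since $\sigma\hat c_t=1$, both steps then satisfy $\sigma\sum_a\hat\tau_a=\sigma$ exactly.

One pass down the tree computes all $\kappa_t$. For fixed $m$ and $O$, both steps therefore take $O(N)$ arithmetic operations.

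To compare models we fix a basis. Choose words $v_1,\dots,v_m$, the first one empty, such that the rows $\mathbf 1\tau_{v_i}$ are independent. For operators $\tau'$ with functional $\sigma$, let $Q(\sigma,\tau')$ have rows $\sigma\tau'_{v_i}$. The *normal form* of $(\sigma,\tau')$ is obtained by conjugating with $Q(\mathbf 1,\theta_*)^{-1}Q(\sigma,\tau')$. Similar models have the same normal form.

Write $\mathcal N$ for this map when $\sigma=\mathbf 1$. It is rational near $\theta_*$ and fixes $\theta_*$. Its derivative there is $\mathcal L$. Let $\Phi_N(\theta)$ and $\Phi^\circ_N(\theta)$ be the normal forms of the outputs of the two steps. Similar inputs give similar outputs, so normalizing does not affect the estimated processes.

An input model is useful only if its reverse states detect all $m$ directions of the generator.

**Definition 3** *A model $\theta\in\mathcal S$ is* admissible *if the linear map $\varrho_\theta:w\mapsto P_w(c^\theta_0)$ is invertible.*

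For admissible $\theta$ put

$$z_t=\varrho_\theta^{-1}c_t^\theta,\qquad e^a_t=1\{X_{t+1}=a\}z_{t+1}-\tau_az_t .$$

Then $\Pi z=\omega_0$, so $z$ is a characterizer of infinite length in the sense of [15]. Consequently $\Pi e^a=0$. Let hats denote the versions computed from $\hat c$. Since $\sigma\varrho_\theta=\mathbf 1$, equation (8) becomes

$$\Phi_N(\theta)=\mathcal N(\theta_*+D),\qquad D_a=G(\hat e^a,\hat z)\,G(\hat z,\hat z)^{-1}. \tag{9}$$

The same formula with $G^\circ$ gives $\Phi_N^\circ$.

**Proposition 2** *The generator is admissible, and so is Lebesgue-almost every $\theta\in\mathcal S$. For the input $\theta=\theta_*$,*

$$E[e^a_0z_0^\top]=0\qquad(a\in O). \tag{10}$$

*Proof.* At $\theta_*$ we have $P_w(v)/P(v)=c_v^\top w$. Hence $P_w(f)=E[fc_0^\top]w$ for every bounded function $f$ of the future. Taking $f=c_0$ gives $\varrho_{\theta_*}=E[c_0c_0^\top]$. This is nonsingular, since $P_w=0$ forces $w=0$ by minimality. Taking $f=e_0^a$ gives (10). Finally, $\det\varrho_\theta$ is analytic on the connected set $\mathcal S$ and is not identically zero. ∎

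## 4 History and Related Work

The basic OOM estimator is described in [13], and ES in [14; 15]. Thon and Jaeger [18] place OOM learning in a common framework with spectral learning. For fixed windows, finite-sample guarantees were proved in [11], and optimal moment weighting was studied in [19]. Dimension-free bounds for Hankel matrices of independently drawn strings appear in [8]. To our knowledge, none of this work gives convergence or a rate for the suffix-tree iteration.

Hefny, Downey and Gordon [10] read spectral learning as instrumental variable regression. In that language, ES uses a number of instruments comparable to the sample size. The resulting bias is familiar in econometrics [3], and our repair is the jackknife idea of [1]. The limit theory in [6] assumes errors that are independent given the instruments. That assumption fails here, because one string supplies both the errors and the tree.

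The typical depth $L$ of a suffix tree is known for mixing sources [17]. Comparing suffix trees with independent tries goes back to [16]. Dirichlet series and periodic fluctuations are standard in the analysis of tries [7], and our case studies use these ideas. Complex contraction of filters, as in Appendix A, is used in [9].

## 5 The Main Tool: Expanding a Sum over the Suffix Tree

A typical position lies in about $L$ nodes. Most of these nodes are large, and their mean of $g$ is close to the conditional mean of $g$ given that position's past. This suggests $G^\circ(f,g)\approx L\sum_tf_t(\Pi g)_t$. We need this approximation on the scale of the central limit theorem.

**Proposition 3** *Fix $\rho<1$. Uniformly over $f,g\in\mathcal H_\rho$, as $N\to\infty$:*

1. $E\big|G^\circ(f,g)-NL\,E[\Pi f\,\Pi g]\big|=o(NL)$.
2. *If $\Pi f=0$, then*
$$E\Big|G^\circ(f,g)-L\sum_tf_t(\Pi g)_t\Big|=o(\sqrt N L),\qquad E\Big|\sum_t\kappa_tf_t\Big|=o(\sqrt NL).$$

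The proof is in Appendix B. It uses only (3), (4) and (5), so it does not require the source to have finite dimension.

## 6 Why ES Converges

In (9), the matrix to be inverted has size $NL$. The other factor has an off-diagonal part of size $\sqrt NL$ and a diagonal part of size $O(N)$. Thus every admissible input is sent to within $O(1/L)$ of the generator. This bound also holds for complex inputs, so it controls the derivative of the step.

**Proposition 4** *Let $\mathcal C$ be a compact set of admissible models. There is a constant $C$ such that, with probability tending to one, $\Phi_N$ has a fixed point $\hat\theta_N$ satisfying*

$$\|\hat\theta_N-\theta_*\|\le\frac C{\ln N},\qquad \|\Phi_N^n(\theta)-\hat\theta_N\|\le\Big(\frac C{\ln N}\Big)^{n}\quad(\theta\in\mathcal C,\ n\ge1).$$

*All these iterates are strictly positive, hence valid OOMs. The point $\hat\theta_N$ is the only fixed point in a fixed neighborhood of $\theta_*$, and it does not depend on $\mathcal C$.*

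The proof is in Appendix C. The statement is uniform in $\theta$, so the initial model may depend on the data. In particular it may be any consistent estimate.

## 7 The Repaired Algorithm

Imagine an oracle that is given the exact states $\omega_t$ and $z_t$ of the generator. It can solve

$$\sum_t\big(1\{X_{t+1}=a\}z_{t+1}-\hat\tau_az_t\big)\omega_t^\top=0 .$$

In normal form its error is $N^{-1}\sum_t\psi_t+o_P(N^{-1/2})$, where

$$\psi_t=\mathcal L\big((e^a_t\omega_t^\top M^{-1})_{a\in O}\big)\qquad\text{at }\theta=\theta_*. \tag{11}$$

Put $\Sigma=\sum_{k\in\mathbb Z}\operatorname{Cov}(\psi_0,\psi_k)$. The repaired algorithm matches this oracle.

**Proposition 5** *Proposition 4 holds for $\Phi^\circ_N$, with $C/\ln N$ replaced by a random quantity of order $O_P(N^{-1/2})$. In particular, $\Phi_N^\circ(\theta)-\theta_*=O_P(N^{-1/2})$. Uniformly over $\theta\in\mathcal C$ and $n\ge2$,*

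$$\sqrt N\big((\Phi^\circ_N)^n(\theta)-\theta_*\big)=N^{-1/2}\sum_t\psi_t+o_P(1),$$

*and the right side converges in law to the centered Gaussian with covariance $\Sigma$.*

The proof is also in Appendix C.

## 8 The Bias of the Original Algorithm

We return to $\Phi_N$ and fix an admissible input. Apply the last assertion of Proposition 3 to the entries of $e^az^\top-\Pi(e^az^\top)$. It allows us to replace $e_t^az_t^\top$ in the diagonal sum by $P_{\omega_t}(e_0^az_0^\top)$, which is linear in $\omega_t$. Define the *imbalance* of the tree by

$$\Xi_N=N^{-1}\sum_t\kappa_t(\omega_t-w_0).$$

Dropping the hats in (9) is harmless (Appendix C), so we obtain

$$D_a=\Big[\frac1N\sum_te^a_t\omega_t^\top+\frac{|\mathcal T|}{NL}E[e_0^az_0^\top]+\frac1LP_{\Xi_N}(e_0^az_0^\top)+o_P(N^{-1/2})\Big]\big(M+o_P(1)\big)^{-1}. \tag{12}$$

The first term is the sampling error. The second is a bias of order $1/L$, and by (10) it vanishes at the true reverse characterizer. The ES iteration therefore removes a bias, in addition to its intended effect on variance. The third term survives the iteration.

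To measure it, let $d(u)$ be the diameter of the set of states $\omega_0$ over all pasts that end in $u$. Define the *memory exponent*

$$\chi=\inf\Big\{r\ge0:\sum_ud(u)P(u)^r<\infty\Big\}.$$

We have $\chi<1$, because $d(u)\le C\rho^{|u|}$ and $P(u)\ge p^{|u|}$. At $\theta=\theta_*$, define the linear map

$$\mathcal B(w)=\mathcal L\big((P_w(e_0^az_0^\top)M^{-1})_{a\in O}\big).$$

**Proposition 6**

1. *For every alphabet,*
$$\hat\theta_N-\theta_*=\frac1N\sum_t\psi_t+\frac1L\mathcal B(\Xi_N)+o_P\big(N^{-1/2}+\|\Xi_N\|/L\big).$$
2. *If $O=\{0,1\}$, then $\Xi_N=O_P(N^{-1/2}+N^{r-1})$ for every $r\in(\chi,1]$. If moreover $\chi<1/2$, then $\sqrt N(\hat\theta_N-\theta_*)$ has the Gaussian limit of Proposition 5.*
3. *If $O=\{0,1\}$ and $\theta$ is admissible, then $L(\Phi_N(\theta)-\theta_*)$ converges in probability to $2\mathcal L\big((E[e_0^az_0^\top]M^{-1})_{a}\big)$, where $e^a$ and $z$ belong to $\theta$.*

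*Proof.* The step has Lipschitz constant $O(1/L)$ near $\theta_*$ (Appendix C). Hence $\hat\theta_N=\Phi_N(\theta_*)+O(\|\hat\theta_N-\theta_*\|/L)$. Claim 1 follows from (9), (10) and (12).

Now let the alphabet be binary, and replace the sentinel by the stationary past. With probability tending to one this affects $O(\ln^2N)$ nodes (Appendix B, Step 1). Every internal node then has exactly two children, so $|\mathcal T|/N\to2$.

Put $n_u=|\mathsf{pos}(u)|$, and let $\langle\omega\rangle_u$ be the mean of $\omega_t$ over $\mathsf{pos}(u)$. For branching $u$ define

$$T_u=2\langle\omega\rangle_u-\langle\omega\rangle_{0u}-\langle\omega\rangle_{1u}=\big(\langle\omega\rangle_{1u}-\langle\omega\rangle_{0u}\big)\frac{n_{1u}-n_{0u}}{n_u},$$

and put $T_u=0$ otherwise. The quantity $N\Xi_N$ is the sum over all nodes of the mean of $\omega_t-w_0$. Every node except the root is a child exactly once. Summing the first expression for $T_u$ therefore gives

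$$N\Xi_N=2\sum_t(\omega_t-w_0)+\sum_uT_u+O_P(\ln^2N). \tag{13}$$

The first sum is $O_P(\sqrt N)$. Also,

$$E\|T_u\|\le d(u)\min(1,NP(u))\le d(u)(NP(u))^r .$$

This proves claim 2. Claim 3 now follows from (12). ∎

## 9 Two Case Studies

We first consider two-state HMMs on $\{0,1\}$ with these properties:

- All transition probabilities are positive, and the second eigenvalue $\lambda$ of the transition matrix is positive.
- The two probabilities of emitting $1$ are distinct and lie in $(1/2,1)$.

Let $\zeta_t$ be the hidden state that emits $X_t$, coded with mean $0$ and variance $1$, with the larger value for the state more likely to emit $1$. Put

$$y_t=E[\zeta_{t+1}\mid X_{>t}],\qquad \beta=E[y_0^2(y_1-\lambda y_0)].$$

For this family the threshold $\chi=1/2$ of Proposition 6 is sharp whenever $\beta\neq0$.

**Proposition 7** *For the HMMs just described, $\chi$ is the infimum of all $r\ge0$ with $\sum_u\det(\tau_u)P(u)^{r-2}<\infty$. Moreover:*

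1. *If $\chi>1/2$ and $\beta\ne0$, then $\|\hat\theta_N-\theta_*\|=N^{\chi-1+o_P(1)}$.*
2. *For every $r<1$, the conditions $\chi>r$ and $\beta\neq0$ hold on a nonempty open set of these HMMs.*
3. *For almost every $\theta\in\mathcal S$, the limit of $L(\Phi_N(\theta)-\theta_*)$ is nonzero.*

The proof is in Appendix E. It also shows that when both emission probabilities approach $o$, the threshold approaches

$$\lambda\big(\sqrt o+\sqrt{1-o}\big)=1 .$$

For $o=2/3$ this is $\lambda\approx0.72$, so moderately persistent hidden states already cause the failure. Claim 3, together with Proposition 6(2), shows that the contraction factor in Proposition 4 has the correct order.

The other bound of Proposition 4 is attained as well.

**Proposition 8** *There is a Markov chain on four letters, with a strictly positive minimal OOM of dimension three, that has the following property. For some $c>0$ and some sample sizes $N_k\asymp2^k$,*

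$$P\big(\|\hat\theta_{N_k}-\theta_*\|\ge c/\ln N_k\big)\to1 .$$

The chain is constructed in Appendix F.

## 10 Discussion

For strictly positive generators and long training strings, the outcome of ES does not depend on the choice of an admissible initial model. Its accuracy is another matter. A fixed-window estimator with a nonsingular argument matrix is a smooth function of empirical frequencies, so its error is $O_P(N^{-1/2})$. In the examples of Section 9, the original ES algorithm eventually makes such an initial estimate worse. The repaired algorithm uses the same tree and avoids this loss.

We have not determined the sample sizes at which the loss becomes visible. The constant in Proposition 8 comes from a very small periodic fluctuation, so that example is mainly of theoretical interest. Generators without a strictly invariant cone, such as the probability clock of [13], also remain open. The same holds for sources whose dimension exceeds that of the model.

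## Appendix A: Proof of Proposition 1

The transposed operators map the dual cone $K^*\setminus\{0\}$ into its interior. The section $H=\{c\in K^*:w_0^\top c=1\}$ is compact and contains $\mathbf 1^\top$. Put $F_v(c)=\tau_v^\top c/(w_0^\top\tau_v^\top c)$. Then $F_{vv'}=F_v\circ F_{v'}$ and $c_v=F_v(\mathbf 1^\top)$.

A positive map whose image has finite Hilbert diameter contracts the Hilbert metric strictly [5]. So the derivatives of $F_v$ on $H$ are $O(\rho^{|v|})$. Choose $n$ such that they have norm at most $1/4$ for $|v|=n$.

Take a small convex complex neighborhood $H_\epsilon$ of $H$, and then a sufficiently small complex neighborhood of the model. By continuity, the following hold there:

- The $F_v$ with $|v|\le n$ are holomorphic and bounded, with bounded derivatives.
- Those with $|v|=n$ are $\frac12$-Lipschitz and map $H_\epsilon$ into itself.
- The $c_v$ with $|v|<n$ lie in $H_\epsilon$.

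Cutting words into blocks of length $n$ proves claim 1. The same contraction on $K$ gives the estimate for $w_u$.

All forward states lie in a compact subset of $\operatorname{int}K$. In the cone order, therefore, $\gamma w_0\le w_u\le\gamma^{-1}w_0$, which gives (3). Likewise $\mu^nw_u-w_0=O(\rho^n)$ lies between $-C\rho^nw_0$ and $C\rho^nw_0$. This gives (4). ∎

## Appendix B: Proof of Proposition 3

We may take $f,g$ real and increase $\rho$ so that (4) and (5) hold. Let $\ell=\lceil C_0\ln N\rceil$, with $C_0$ so large that $\rho^\ell$ and $(1-p)^\ell$ are at most $N^{-10}$. Thus $\ell\asymp L$. Put $\Lambda=\ell^5$. Call a word *frequent* if $NP(u)\ge\Lambda$, and *rare* otherwise. Frequent words have length less than $\ell$, and rare words have length at least $c\ln N$.

**Step 1: a good event.** In this appendix contexts are read in the two-sided sequence, and $n_u$ counts the positions in $I$ at which $u$ ends. Let $\mathcal G$ be the event that

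- no word of length $\ell$ ends at two positions, and
- $NP(u)/2\le n_u\le2NP(u)$ whenever $NP(u)\ge p\Lambda$.

Two given contexts agree in their last $k$ symbols with probability at most $(1-p)^k$, by successive conditioning. This handles the first condition.

For the second, split $I$ into residue classes modulo $2\ell$. By (4), the length-$\ell$ contexts in one class are independent up to total variation $CN\rho^\ell$. Chernoff's bound and a union over at most $N\ell$ words give $P(\mathcal G^c)=O(N^{-3})$. All sums in the proposition are $O(N^2)$, so $\mathcal G^c$ contributes $o(1)$ to their expectations.

On $\mathcal G$, every frequent word branches, even after the deletion of $O(\ell)$ positions. Every rare word has $n_u\le2\Lambda$, as one sees from its shortest rare suffix.

Replacing the sentinel by the stationary past affects only the $O(\ell^2)$ words of length less than $\ell$ that end at a position $t<\ell$. Each of their terms in (6) changes by $O(\ell)$ if the word is frequent, and by $O(\Lambda)$ if it is rare. Each contribution to a diagonal sum changes by $O(1)$. These errors are negligible.

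We also freeze the symbols outside $(t-\ell,t+\ell]$ in $f_t$ and $g_t$, at a cost of $\rho^\ell$ per value. If $\Pi f$ was zero, then afterwards $|\Pi f|\le\rho^\ell$.

**Step 2: sums along a path.** Let $u_{s,k}$ be the word of length $k$ that ends at $s$. For $J\subset I\setminus\{s\}$, let $J_k$ consist of the positions in $J$ at which $u_{s,k}$ ends. For a constant $b\in\{0,1\}$ define

$$Z_s(J)=\sum_{k<\ell:\ J_k\ne J_{k+1}}\frac{b+\sum_{t\in J_k}g_t}{1+|J_k|},\qquad Z_s=Z_s(I\setminus\{s\}).$$

On $\mathcal G$, the choice $b=0$ gives $G^\circ(f,g)=\sum_sf_sZ_s$. The choice $b=1$, $g=0$ gives $\kappa_s=1+Z_s$. We treat both together. Always $|Z_s(J)|\le\ell$.

Let $k_s$ be the first rare depth. Let $R_s$ count the rare words $u_{s,k}$, $k<\ell$, that also end at another position. If $R_s>j$, then $u_{s,k_s+j}$ occurs again, and this word has $NP(u)\le\Lambda(1-p)^j$. The possible values of this word define disjoint events at $s$.

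By (4), a recurrence at distance at least $\ell$ therefore has total probability at most $C\Lambda(1-p)^j$. A nearer recurrence has probability at most $2\ell(1-p)^{c\ln N}$. Since $R_s\le\ell$,

$$ER_s^2=O(\ln^2\ell). \tag{14}$$

Put $g(u)=E[g_0\mid u\text{ ends at }0]$ and $S_u=\sum_{t\in\mathsf{pos}(u)}(g_t-g(u))$. By (4), $ES_u^2\le C\ell NP(u)$. On $\mathcal G$, estimate (5) gives

$$\sum_s|Z_s-k_s(\Pi g)_s|\le\sum_s(C+R_s)+\sum_{u\text{ frequent}}|S_u| .$$

The last sum has expectation at most $CN\ell\sqrt{\ell/\Lambda}$. By the Shannon–McMillan–Breiman theorem, $k_s/L\to1$ in probability, and this ratio is bounded. Hence

$$\sum_sE|Z_s-L(\Pi g)_s|=o(N\ell). \tag{15}$$

The sum $\sum_sf_s(\Pi g)_s$ has mean $NE[\Pi f\,\Pi g]$, and by (4) and (5) its variance is $O(N)$. So (15) proves claim 1.

**Step 3: deleting positions.** Suppose that $|W|\le6\ell+1$ and that $J\setminus W$ omits at most $13\ell$ positions of $I$. Deleting $W$ changes the averages in $Z_s(J)$ and may remove some terms. Therefore

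$$|Z_s(J)-Z_s(J\setminus W)|\le2\sum_{k<\ell}q_k(W),\qquad q_k(W)=\frac{|W\cap J_k|}{1+|J_k|}+1\{\emptyset\ne J_k\setminus J_{k+1}\subset W\}. \tag{16}$$

On $\mathcal G$, at a frequent depth, the indicator vanishes and $1+|J_k|\ge NP(u_{s,k})/4$. At every depth, frequent or rare, it follows that

$$q_k(W)\le \frac{C\Lambda\,|W\cap J_k|}{NP(u_{s,k})} .$$

For all $j\ge1$ and $k\geq0$ we have

$$\sum_{|u|=k}\frac{P(u\text{ ends at }0\text{ and at }j)}{P(u)}\le C .$$

For $j\ge k$ this follows from (4). For $j<k$, the word $u$ has period $j$ and is determined by its last $j$ symbols $v$. Its summand is $P(uv)/P(u)\le P(v)/\gamma$, and these bounds sum to at most $1/\gamma$. Consequently, for deterministic $J$ and $W$,

$$E|Z_s(J)-Z_s(J\setminus W)|\le C\ell^2\Lambda/N. \tag{17}$$

Now let $W_s=[s-3\ell,s+3\ell]$ and define

$$U_s=Z_s(I\setminus W_s)-Lg(u_{s,\ell}),\qquad U_{st}=Z_s\big(I\setminus(W_s\cup W_t)\big)-Lg(u_{s,\ell}),\qquad \Delta_{st}=U_s-U_{st}.$$

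These variables are $O(\ell)$. By (15) and (17),

$$\sum_sEU_s^2=o(N\ell^2). \tag{18}$$

To bound $\Delta_{st}$, use (16) with $J=I\setminus W_s$. For each $k$ we have $q_k(W_t)\le2$ and $\sum_tq_k(W_t)\le C\ell$. At most $R_s$ rare depths contribute. On $\mathcal G$, a frequent depth has $q_k(W_t)\le C\ell/\Lambda$. Treating the two kinds of depth separately gives, on $\mathcal G$,

$$\sum_t\Delta_{st}^2\le C\ell R_s^2+C\ell^4/\Lambda .$$

By (14),

$$\sum_{s,t}E\Delta_{st}^2=O(N\ell\ln^2\ell)=o(N\ell^2). \tag{19}$$

**Step 4: the second moment.** Assume that $\Pi f=0$ before truncation. Then $\sum_sf_s$ has size $O(\sqrt N)$ in $L^2$. By (17), both parts of claim 2 follow once we show

$$E\Big(\sum_sf_sU_s\Big)^2=o(N\ell^2).$$

Say that a variable *avoids* $t$ if it does not depend on the symbols in $(t,t+2\ell]$. By (4), the blocks $X_{\le t+\ell}$ and $X_{>t+2\ell}$ are independent up to total variation $C\rho^\ell$. Hence

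$$|E[f_tY]|\le C\rho^\ell\|Y\|_\infty\qquad\text{if }Y\text{ avoids }t. \tag{20}$$

First let $|s-t|>3\ell$. We use a decomposition analogous to the variance formula for Skorokhod integrals:

$$U_sU_t=U_{st}U_t+\Delta_{st}U_{ts}+\Delta_{st}\Delta_{ts}.$$

The variable $f_sU_{st}U_t$ avoids $t$, and $f_t\Delta_{st}U_{ts}$ avoids $s$. By (20),

$$|E[f_sf_tU_sU_t]|\le\tfrac12E(\Delta_{st}^2+\Delta_{ts}^2)+C\ell^2\rho^\ell .$$

By (19), these pairs contribute $o(N\ell^2)$.

Next let $s<t\le s+3\ell$. Replace $U_s$ by $U_{st}$, using (17). Approximate $f_s$ within $\rho^{t-s}$ by a function of $X_{\le t}$, and apply (20) at $t$. This gives

$$|E[f_sf_tU_sU_t]|\le C\rho^{t-s}E(U_s^2+U_t^2)+C\ell^3\Lambda/N .$$

By (18), these pairs and the terms with $s=t$ also contribute $o(N\ell^2)$. ∎

## Appendix C: Proof of Propositions 4 and 5

Around an admissible model, choose a complex ball on which Proposition 1(1) holds and $\varrho_\theta^{-1}$ is bounded. The entries of $z$ and $e^a$ are holomorphic in $\theta$ and lie in a fixed multiple of some $\mathcal H_\rho$. The identities $\Pi z=\omega_0$ and $\Pi e^a=0$ hold on the whole ball.

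The hatted sequences differ from the unhatted ones by $O(\rho^{N-t})$. On $\mathcal G$, each position lies in at most $\ell+1$ nodes. Dropping the hats thus changes $G$ and $G^\circ$ by $O(\ell)$, uniformly on the ball.

The supremum of a holomorphic function on a smaller ball is bounded by a constant times its $L^1$ norm on the larger ball. By Fubini's theorem, the estimates of Proposition 3 therefore hold with a supremum over $\theta$ inside the expectation. The same applies to the bound $E\|\sum_te^a_t\omega_t^\top\|\le C\sqrt N$. Uniformly on the smaller ball,

$$G^\circ(\hat z,\hat z)=NL\,(M+o_P(1)),\qquad G^\circ(\hat e^a,\hat z)=O_P(\sqrt NL).$$

Passing from $G^\circ$ to $G$ adds $O(N)$ to each expression, since $\sum_t\kappa_t<2N$.

Cover $\mathcal C\cup\{\theta_*\}$ by finitely many of the smaller balls, one of them centered at $\theta_*$. By (9), with probability tending to one, both steps are holomorphic on these balls and take values within $\epsilon_N$ of $\theta_*$. Here $\epsilon_N=C/L$ for $\Phi_N$, and $\epsilon_N=O_P(N^{-1/2})$ for $\Phi^\circ_N$.

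Fix a small closed real ball $B\subset\mathcal S$ centered at $\theta_*$. By Cauchy's estimate, each step is $C\epsilon_N$-Lipschitz on $B$. With probability tending to one, it also maps $\mathcal C\cup B$ into $B$. Banach's fixed point theorem proves Proposition 4 and the first part of Proposition 5.

For $n\ge2$, the Lipschitz bound gives $(\Phi_N^\circ)^n(\theta)=\Phi^\circ_N(\theta_*)+O_P(1/N)$. Proposition 3 and (9) give

$$\Phi_N^\circ(\theta_*)-\theta_*=N^{-1}\sum_t\psi_t+o_P(N^{-1/2}).$$

The variables $\psi_t$ are centered and bounded. They are approximated exponentially well by functions of finitely many symbols of a process satisfying (4). Such sequences obey the central limit theorem [12]. ∎

## Appendix D: A Poisson Approximation

Both case studies use the following estimate. Suppose that $X$ is a function of a finite Markov chain with positive transition matrix. For each word $u$ with $|u|<\ell$, let $T_u$ be a real function of the counts $n_v$, where $v$ ranges over the words of length $\ell$ ending in $u$. Assume that $|T_u|\le d_u\le C$, and that $T_u=0$ when all these counts vanish.

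Let $E'$ denote expectation when the $n_v$ are independent Poisson variables with means $NP(v)$. There is $\eta>0$, depending only on the source, such that for every $r\in[0,1]$,

$$\sum_uT_u=\sum_uE'T_u+O_P\Big(\ell^2\sqrt N+N^{(1-\eta)r}\sum_ud_uP(u)^r\Big). \tag{21}$$

All sums here run over $|u|<\ell$.

*Fluctuations.* Changing one symbol affects $O(\ell^2)$ terms. Two copies of the underlying chain can be coupled with a geometric meeting time. The Doob martingale of $\sum_uT_u$ along that chain thus has increments $O(\ell^2)$, and the variance is $O(N\ell^4)$. It remains to compare $ET_u$ with $E'T_u$.

*Words with a short period.* Suppose $u$ has a period $j\le|u|/2$. It begins with $vv$, where $|v|=j$, and is determined by $v$ and $|u|$. Both $E|T_u|$ and $E'|T_u|$ are at most

$$C\min(1,NP(u))\le C\sqrt{NP(u)}\le C'\sqrt NP(v).$$

These words contribute $O(\ell^2\sqrt N)$ in total.

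*Other words.* We use [2, Theorem 2]. Assign to each member of a finite family of indicators a neighborhood containing it. The total variation distance from independent Poisson variables with the same means is then at most $4(b_1+b_2+b_3)$. Here:

- $b_1$ sums the products of the means over neighboring pairs.
- $b_2$ sums the joint probabilities over distinct neighboring pairs.
- $b_3$ sums the $L^1$ distances between each mean and the conditional mean given all non-neighbors.

Apply this to the indicators that $v$ ends at $t$, for $t\in I$ and $v\in O^\ell$ ending in $u$. Declare two of them neighbors if their times differ by at most $2\ell$. A second occurrence of $u$ prescribes at least $|u|/2$ new symbols. Together with (4), this gives

$$b_1+b_2+b_3\le C\ell\, NP(u)\big(P(u)+(1-p)^{|u|/2}+\rho^\ell\big).$$

If $NP(u)\le N^{\eta}\le\sqrt N$, then $|u|\ge c\ln N$. For small $\eta$ and large $N$, the distance is therefore at most $N^{1-\eta}P(u)\le1$. If $NP(u)>N^\eta$, we use the trivial bound $1$. In both cases,

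$$|ET_u-E'T_u|\le2d_u\big(N^{1-\eta}P(u)\big)^r .$$

This proves (21). ∎

## Appendix E: Proof of Proposition 7

Represent a distribution of the hidden state by $(1,x)^\top$, where $x$ is the mean of $\zeta$. In this basis $w_0=(1,0)^\top$ and $\mu=\operatorname{diag}(1,\lambda)$. The generator has reverse states $(1,y_t)^\top$. Write $\omega_t=(1,x_t)^\top$ and $w_u=(1,x(u))^\top$.

Two states $w,w'$ with coordinates $x,x'$ are mapped by the word $u$ to states whose coordinates differ by

$$\frac{\det(\tau_u)(x-x')}{P_w(u)P_{w'}(u)} .$$

The determinants are positive, and $x(1)>x(0)$. By (3),

$$d(u)\asymp x(1u)-x(0u)\asymp d'(u):=\det(\tau_u)/P(u)^2. \tag{22}$$

This proves the formula for $\chi$. It also shows that $d'(uv)\ge\gamma^2d'(u)d'(v)$.

**Claim 1.** The upper bound follows from Proposition 6. For the lower bound we examine $\operatorname{tr}\mu$, which is unchanged by $\mathcal N$. At the generator, $z_t=(1,y_t/Ey_0^2)^\top$ and $M=\operatorname{diag}(1,Ex_0^2)$. Using $P_w(f)=E[fc_0^\top]w$ and $\sum_ae_0^a=z_1-\mu z_0$, we get

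$$\operatorname{tr}\sum_a\mathcal B\big((0,x)^\top\big)_a=\frac{\beta\,x}{(Ey_0^2)^2\,Ex_0^2}.$$

So $\mathcal B$ is injective on the line containing $\Xi_N$. By Proposition 6(1) and (13), it suffices to show that the second coordinate of $\sum_uT_u$ is at least $N^{\chi-o_P(1)}$.

Replace $\omega_t$ by the forward state of its last $\ell$ symbols, at negligible cost. Then (21) applies with $d_u=d(u)$. Choose $r>\chi$ so close to $\chi$ that $(1-\eta)r<\chi$. Since $\chi>1/2$, the error in (21) has exponent less than $\chi$. In the Poisson model,

$$E'T_u=\big(x(1u)-x(0u)\big)\,E'\Big[\frac{n_{1u}-n_{0u}}{n_u}\,1\{n_{0u}n_{1u}>0\}\Big].$$

The ratio $P(1u)/P(u)$ lies between the two emission probabilities, hence in a compact subset of $(1/2,1)$. Pairing the outcomes $(i,j)$ and $(j,i)$ shows that the last expectation is positive. As $NP(u)\to\infty$, it approaches $2P(1u)/P(u)-1$ uniformly. By continuity, it is bounded away from zero when $NP(u)\ge1$. Thus

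$$\sum_uE'T_u\ge c\,S(N),\qquad S(N)=\sum_{u:\,P(u)\ge1/N}d'(u).$$

Fix $0<r<r'<\chi$. Since the series defining $\chi$ diverges at $r'$, there are arbitrarily large $n$ with $\sum_{|u|=n}d'(u)P(u)^{r'}\ge n^{-2}$. Sort the words of length $n$ into $O(n)$ dyadic probability classes. Some class $F$, with probabilities in $[q,2q]$ and $q\le(1-p)^n$, satisfies

$$\sum_{u\in F}d'(u)\ge cn^{-3}q^{-r'} .$$

Fix $n$ so large that $\gamma^2\sum_{u\in F}d'(u)\ge(\gamma q)^{-r}$. Concatenations of $j$ words from $F$ have probability at least $(\gamma q)^j$ each, and total $d'$-weight at least $(\gamma q)^{-rj}$. Taking the largest $j$ with $(\gamma q)^j\ge1/N$ gives $S(N)\ge c'N^r$. As $r<\chi$ was arbitrary, claim 1 follows.

**Claim 2.** Write the probability of emitting $1$ as $o+\delta\zeta$, and let $\delta\downarrow0$. All estimates below are locally uniform in the other parameters. Let $P^{\mathrm{iid}}$ be the Bernoulli law with parameter $o$. Then

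$$P(u)=P^{\mathrm{iid}}(u)e^{O(\delta|u|)},\qquad d'(u)=\lambda^{|u|}e^{O(\delta|u|)} .$$

For $\lambda>1/2$, the exponent $\chi$ therefore tends to the root $r$ of $\lambda(o^r+(1-o)^r)=1$. This root tends to $1$ as $\lambda\to1$.

Put $\xi_t=(X_t-o)/(o(1-o))$. Bayes' rule gives $y_0=\lambda y_1+\delta\xi_1+O(\delta|y_1|)$. Uniformly over sequences, it follows that

$$y_t=\delta A_t+O(\delta^2),\qquad A_t=\sum_{k\ge1}\lambda^{k-1}\xi_{t+k}. \tag{23}$$

Under $P^{\mathrm{iid}}$ we have $E[A_0^2A_1]=\lambda^2EA_0^3$ and $EA_0^3=E\xi_1^3/(1-\lambda^3)$. Hence

$$\frac\beta{\delta^3}\longrightarrow\frac{\lambda^2-\lambda}{1-\lambda^3}\cdot\frac{1-2o}{o^2(1-o)^2}\ne0 .$$

Taking $\lambda$ near $1$ and then $\delta$ small gives the required open set.

**Claim 3.** For an admissible input write $z_t=(1,y'_t)^\top$, so that $Ey_0'=0$. The limit in Proposition 6(3) has total trace

$$2\big(E[y'_0y'_1]-\lambda E[(y'_0)^2]\big)/Ex_0^2 .$$

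After multiplication by $(\det\varrho_\theta)^2$, this expression is analytic on $\mathcal S$. It suffices to find one admissible input for which the lag-one correlation of $y'$ differs from $\lambda$.

Take an input HMM from the same family whose own parameters $\lambda$ and $\delta$ are very small. By (23), its reverse state is, after an affine rescaling, uniformly close to $X_{t+1}$. It is admissible because $P_w(X_1=1)$ varies with the state $w$. The correlation in question is close to

$$\operatorname{Corr}(X_1,X_2)=\frac{\lambda\delta^2}{o(1-o)}<\lambda,$$

where the parameters are now those of the generator. ∎

## Appendix F: Proof of Proposition 8

Let $O=\{1,2,3,4\}$. Define a stationary Markov chain by its backward transition probabilities $R_{ab}=P(X_0=b\mid X_1=a)$, where

$$R=\frac18\begin{pmatrix}4&1&2&1\\4&1&1&2\\1&4&2&1\\1&4&1&2\end{pmatrix}.$$

This matrix has rank three, and its stationary distribution has $\pi_1=23/64$ and $\pi_2=17/64$. The minimal OOM has dimension three and satisfies $\tau_aw=P_w(a)w_a$. It is strictly positive: take the cone over a small neighborhood of the convex hull of the four states $w_a$.

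**The map $\mathcal B$ is injective on $\{w:\mathbf 1w=0\}$.** Here $c_0^\top w=P_w(X_1)/\pi_{X_1}$. The components of $c_0$, like those of $z_0$, span a three-dimensional space $\mathcal V$ of functions of $X_1$. Its orthogonal complement in $L^2(\pi)$ is spanned by the function $n$ with $(\pi_an(a))_a=(1,-1,-1,1)$.

We have $E[e_0^a\mid X_1]=w_ag_a$, where $g_a=1\{X_1=a\}-\mathbf 1\tau_az_0$. By (10), $g_a\perp\mathcal V$, so $g_a=k_an$. Moreover $k_a\ne0$, since the indicator of $a$ is not orthogonal to $n$. Therefore

$$\operatorname{tr}\mathcal B(w)_a=k_a\,E\big[(c_0^\top w)\,n\,z_0^\top\big]M^{-1}w_a .$$

Suppose all four traces vanish. The $w_a$ span $\mathbb R^3$, so $(c_0^\top w)n$ is orthogonal to $\mathcal V$ and is a multiple of $n$. As $n$ has no zeros, $c_0^\top w$ is constant. Its mean is $\mathbf 1w=0$, so $w=0$.

By Proposition 6(1), it remains to keep $\Xi_N$ away from zero.

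**The imbalance.** Let $\nu_b$ count the branching words that end in $b$. Since $\omega_t=w_{X_t}$,

$$N\Xi_N=\sum_b\nu_b(w_b-w_0)+O_P(\sqrt N).$$

The functional $w\mapsto P_w(1)/\pi_1-P_w(3)/\pi_3$ vanishes at $w_0$ and equals $(R_{1b}-R_{3b})/\pi_b$ at $w_b$. Its value at $\Xi_N$ is thus

$$\frac38\Big(\frac{\nu_1}{N\pi_1}-\frac{\nu_2}{N\pi_2}\Big)+o_P(1). \tag{24}$$

Every row of $R$ is a permutation of $(p_i)=(\frac12,\frac14,\frac18,\frac18)$. In the Poisson model, a word with expected count $x$ branches with probability

$$q(x)=1+3e^{-x}-\sum_ie^{-(1-p_i)x}=O(\min(1,x^2)).$$

Apply (21) with $d_u=1$ and $r=1$. Words of length at least $\ell$ contribute $o(1)$ to the Poisson expectation. We obtain

$$\frac{\nu_b}{N\pi_b}=\sum_{j\ge0}V_j\,\frac{q(N\pi_b2^{-j})}{N\pi_b2^{-j}}+o_P(1).$$

Here $V_j$ is the probability that a renewal process visits $j$, when it takes the step $-\log_2p_i$ with probability $p_i$. The mean step is $7/4$, so the renewal theorem gives $V_j\to4/7$. By dominated convergence,

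$$\frac{\nu_b}{N\pi_b}=\Psi(\log_2N\pi_b)+o_P(1),\qquad\Psi(x)=\frac47\sum_{j\in\mathbb Z}\frac{q(2^{x-j})}{2^{x-j}} .$$

The function $\Psi$ is continuous and has period $1$. Put $t=2\pi/\ln2$. The first Fourier coefficient of $\Psi$ is a nonzero multiple of

$$\int_0^\infty q(x)x^{-2-\mathrm it}\,dx=\Gamma(-1-\mathrm it)\Big(3-\sum_i(1-p_i)^{1+\mathrm it}\Big).$$

This identity follows from $\int_0^\infty(e^{-ax}-1)x^{s-1}dx=\Gamma(s)a^{-s}$ for $-1<\operatorname{Re}s<0$, by analytic continuation. Since $\sum_i(1-p_i)=3$, the bracket could vanish only if every $(1-p_i)^{\mathrm it}$ were $1$. This fails for $1-p_i=3/4$. So $\Psi$ is not constant.

The number $\log_2(\pi_1/\pi_2)=\log_2(23/17)$ is irrational, and hence is not a period of $\Psi$. Choose $x$ with $\Psi(x+\log_2\pi_1)\ne\Psi(x+\log_2\pi_2)$. Along $N_k=\lfloor2^{x+k}\rfloor$, expression (24) converges in probability to a nonzero constant. ∎
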